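# Energy-Time Optimal Control of Wheeled Mobile Robots by Completing the Square

Claude

*Autonomous unpublished manuscript*

## Abstract

A unicycle-type robot is to reach a given point of an obstacle-free plane while minimizing a combination of maneuver time and quadratic control effort. Both weights are positive, the controls are unbounded, and the terminal heading is free. Kim and Singh used necessary conditions to show that the optimal controls lie on a circle and are given by Jacobi elliptic functions. This paper gives a direct proof by one-variable calculus. In coordinates attached to the robot, the excess effort of any competing maneuver is an integral of three squares. This identity gives existence, global optimality and the closed form together, as well as uniqueness, except that targets directly to the side of the robot admit two mirror-image solutions. The parameters are found from one scalar equation with exactly one root. A second identity of the same kind solves the problem in which the linear velocity is an unknown constant.

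## 1. Introduction

A battery-driven robot can save time only by spending energy, and a weighted cost is the usual way to balance the two. For the unicycle model with quadratic control effort, the resulting motions have long been associated with the pendulum.

Mukherjee et al. [1] derived the pendulum equation from the necessary conditions for minimum energy. Maclean and Biggs [2] and Justh and Krishnaprasad [3] applied the maximum principle on the group of planar motions and used its conserved quantities. Halder and Kalabić [4] treated a curvature penalty with free final time in the same way. Kim and Singh [5] posed the energy-time problem studied here. They found closed forms for the controls, states and costates, for both variable and constant linear velocity, and reduced each problem to a system of nonlinear equations.

The maximum principle leads quickly to elliptic functions. A complete solution along that route also needs an existence theorem, the exclusion of abnormal extremals, and a way to identify the optimal extremal among those reaching the target. For variable velocity and prescribed terminal heading, Moiseev and Sachkov [6] and Sachkov [7] carried this out through Maxwell points, conjugate times and a global study of the exponential map. Wang et al. [8] used Hamilton–Jacobi calibrations, but for the type of extremal needed here their calibration is defined only on a strip of headings. Miura and Wheeler [9] proved minimality of elasticae with monotone curvature under clamped boundary conditions, using the direct method and the classification of elasticae.

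The present proof needs none of these tools. It rests on the observation that the effort becomes convex when the squared distance to the target is used as a coordinate. Convexifying a variational problem by a change of variables is familiar from the brachistochrone [10]. Completing a square against a known solution goes back to Legendre, Jacobi and Picone [11], and the auxiliary function $W$ below is a verification function in the sense of Krotov [12]. The elliptic formulas are those of the earlier work. The identities (13) and (20) appear to be new.

For positive weights, unbounded controls and free terminal heading, the contributions are: (1) a short proof of the closed-form solution of [5], which also establishes its global optimality and determines all optimal maneuvers, (2) a reduction of the variable-velocity terminal conditions to one equation that bisection always solves, and (3) a proof by the same method of the constant-velocity solution of [5].

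Section 2 formulates the problem and derives the identity. Section 3 collects the results for the controls and costates. Section 4 treats constant linear velocity, with one existence argument placed in Appendix A.

## 2. Problem Formulation

Write the position as $z=x+iy$. A *maneuver* to $z_f=x_f+iy_f\neq0$ consists of a time $T_f>0$ and square-integrable controls $v,\omega$ such that

$$
\dot z=ve^{i\theta},\qquad \dot\theta=\omega,\qquad z(0)=0,\quad\theta(0)=0,\quad z(T_f)=z_f. \tag{1}
$$

The cost is

$$
J=\int_0^{T_f}\Big(1-\mu+\frac\mu2(v^2+\omega^2)\Big)dt,\qquad 0<\mu<1. \tag{2}
$$

For $\mu=0$ or $\mu=1$ the infimum is zero and is not attained.

Put $c=\sqrt{2(1-\mu)/\mu}$ and $I=T_f\int_0^{T_f}(v^2+\omega^2)\,dt$. Traversing a maneuver uniformly faster or slower leaves $I$ unchanged, and

$$
J=\frac\mu2\Big(c^2T_f+\frac I{T_f}\Big)\ge\mu c\sqrt I. \tag{3}
$$

Hence **a maneuver is optimal exactly when it minimizes $I$ and $T_f=\sqrt I/c$.** In that case $J=2(1-\mu)T_f$.

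The substitutions $(v,\omega)\mapsto(v,-\omega)$ and $(v,\omega)\mapsto(-v,-\omega)$ reflect the path in the $x$-axis and the $y$-axis, so we may take $x_f,y_f\ge0$. If $y_f=0$, Cauchy–Schwarz gives $I\ge T_f\int v^2\,dt\ge x_f^2$. Equality forces $\omega=0$ and $v$ constant, so the only optimal maneuver is

$$
v=c,\qquad\omega=0,\qquad T_f=x_f/c. \tag{4}
$$

From now on $x_f\ge0$ and $y_f>0$.

### 2.1 The Candidate Maneuver

Let $\operatorname{am},\operatorname{sn},\operatorname{cn},\operatorname{dn}$ be the Jacobi functions of modulus $k\in(0,1)$. Let $K=K(k)$ and $E(k)$ be the complete elliptic integrals, and $E(\cdot,k)$ the incomplete integral of the second kind. Define $\psi(u)=\arcsin(k\operatorname{sn}u)$, and let primes denote $d/du$. The standard derivative formulas [13] give

$$
\cos\psi=\operatorname{dn}u,\qquad\psi'=k\operatorname{cn}u,\qquad\psi''=-\sin\psi\cos\psi,\qquad\psi'^2+\sin^2\psi=k^2. \tag{5}
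$$

Thus $\psi'>0$ on $(-K,K)$ and $\psi'(K)=0$. Put

$$
D(u)=\int_u^K\sin^2\psi=K-u-E(k)+E(\operatorname{am}u,k),\qquad
G(u)=\int_u^K e^{i\psi}\sin\psi=\psi'(u)+iD(u).
$$

For $\eta\in(-K,K)$ write $\Lambda=K-\eta$ and $\phi=\psi(\eta)$. Any maneuver can be transferred to the interval $[\eta,K]$ by setting $u=\eta+\Lambda t/T_f$ and $(V,\Omega)=(T_f/\Lambda)(v,\omega)$. Then

$$
z'=Ve^{i\theta},\qquad\theta'=\Omega,\qquad I=\Lambda\int_\eta^K(V^2+\Omega^2)\,du.
$$

The candidate, marked by a star, is

$$
V_*=\sin\psi,\qquad\Omega_*=\psi',\qquad\theta_*=\psi-\phi,\qquad z_*=e^{-i\phi}\big(G(\eta)-G(u)\big). \tag{6}
$$

It has $I_*=k^2\Lambda^2$, and it ends at the target exactly when

$$
\boxed{z_fe^{i\phi}=k\operatorname{cn}\eta+iD(\eta),\qquad 0<k<1,\quad|\eta|<K.} \tag{7}
$$

**Equation (7) has a solution.** For $0<\rho<1$, define $\phi,\sigma\in(-\pi/2,\pi/2)$, $k\in(0,1)$ and $\eta\in(-K,K)$ by

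$$
\tan\phi=\frac{x_f-\rho}{y_f},\qquad ke^{i\sigma}=\rho\cos\phi+i\sin\phi,\qquad\operatorname{am}\eta=\sigma. \tag{8}
$$

Then $\psi(\eta)=\phi$. The real part of (7) holds, because both sides equal $\rho\cos\phi$. The imaginary part is

$$
f(\rho):=x_f\sin\phi+y_f\cos\phi-\int_\sigma^{\pi/2}\frac{k^2\sin^2s}{\sqrt{1-k^2\sin^2s}}\,ds=0. \tag{9}
$$

As $\rho\to0$, we have $k\to x_f/|z_f|<1$. Moreover $\sigma\to\pi/2$ if $x_f>0$, and $k\to0$ if $x_f=0$. In both cases the integral tends to zero and $f\to|z_f|>0$.

As $\rho\to1$, we have $k\to1$ while $\sigma$ tends to a limit below $\pi/2$. Since $\sin^2s/\cos s$ is not integrable at $\pi/2$, Fatou's lemma gives $f\to-\infty$. The continuous function $f$ therefore has a root.

### 2.2 Comparison with an Arbitrary Maneuver

Fix any solution of (7) and any maneuver to $z_f$, transferred to $[\eta,K]$. The position of the target as seen from the robot is $q=a+ib=e^{-i\theta}(z_f-z)$. It satisfies $q(\eta)=z_f$, $q(K)=0$ and

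$$
a'=\Omega b-V,\qquad b'=-a\Omega,\qquad(|q|^2)'=-2aV. \tag{10}
$$

These equations suggest the proof. With $h=|q|^2$, and where $a\ne0$,

$$
V^2+\Omega^2=\frac{h'^2/4+b'^2}{h-b^2}.
$$

A sum of squares divided by a positive concave function is convex. One should therefore be able to certify the minimum with a function that is affine in $h$ and $b$.

**The target stays in front of the candidate.** We have $e^{i\psi}q_*=G$, whose real part is $a_*\cos\psi-b_*\sin\psi=\psi'$. Together with (5) and (10), this gives

$$
\begin{aligned}
V_*'a_*-V_*a_*'&=\psi'(a_*\cos\psi-b_*\sin\psi)+\sin^2\psi=k^2,\\
\Omega_*'a_*-\Omega_*a_*'&=\sin\psi\,(\psi'-a_*\cos\psi)-\psi'^2b_*=-k^2b_*.
\end{aligned} \tag{11}
$$

On $[0,K)$, the function $a_*=\psi'\cos\psi+D\sin\psi$ is positive. If $\eta<0$, then $V_*<0$ on $[\eta,0)$. By (11), $a_*/V_*$ decreases strictly there from the value $x_f/V_*(\eta)\le0$. Hence $a_*>0$ on all of $(\eta,K)$.

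**Completing the square.** On $(\eta,K)$ put

$$
P=\frac{V_*}{a_*},\qquad R=\frac{\Omega_*}{a_*},\qquad N=P^2+R^2=\frac{k^2}{a_*^2}.
$$

Equation (11) says that $P'=N$ and $R'=-Nb_*$. Define

$$
W=P\,(|q|^2-|q_*|^2)+2R\,(b-b_*). \tag{12}
$$

By (10), almost everywhere,

$$
\begin{aligned}
W'&=N(|q|^2-|q_*|^2)-2Nb_*(b-b_*)-2a(PV+R\Omega)+2k^2\\
&=Na^2+N(b-b_*)^2-2a(PV+R\Omega)+k^2.
\end{aligned}
$$

Therefore

$$
V^2+\Omega^2-k^2+W'=(V-aP)^2+(\Omega-aR)^2+N(b-b_*)^2.
$$

**The boundary terms vanish.** At either endpoint $u_0$ we have $q=q_*$, so $W\to0$ if $a_*(u_0)\ne0$. Suppose that $a_*(u_0)=0$, and let $\delta=|u-u_0|$. The zero is simple by (11), so $P,R=O(1/\delta)$. Since $a'\in L^2$ and $a(u_0)=0$, we have $a=O(\sqrt\delta)$. By Cauchy–Schwarz, the integrals of $aV$ and $a\Omega$ between $u_0$ and $u$ are then $o(\delta)$, and the same holds for the candidate. By (10), both differences in (12) are $o(\delta)$, and again $W\to0$.

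Integrating over compact subintervals of $(\eta,K)$ and passing to the limit gives

$$
\boxed{I-I_*=\Lambda\int_\eta^K\Big[(V-aP)^2+(\Omega-aR)^2+N(b-b_*)^2\Big]du.} \tag{13}
$$

## 3. Results

### 3.1 Optimal Control

**Theorem 1.** *Let $0<\mu<1$, $x_f\ge0$ and $y_f>0$. Equation (7) has exactly one solution $(k,\eta)$, obtained through (8) from the unique root of (9) in $(0,1)$. With $T_f=k(K-\eta)/c$ and $u=\eta+ct/k$, the maneuver*

$$
\boxed{\begin{gathered}
v=c\operatorname{sn}u,\qquad\omega=c\operatorname{cn}u,\qquad\theta=\arcsin(k\operatorname{sn}u)-\phi,\\
x+iy=z_f-e^{-i\phi}\big(k\operatorname{cn}u+iD(u)\big)
\end{gathered}} \tag{14}
$$

*is globally optimal. If $x_f>0$, it is the only optimal maneuver. If $x_f=0$, the only other one is its mirror image, with controls $(-v,-\omega)$. In particular, every optimal control satisfies*

$$
v^2+\omega^2=\frac{2(1-\mu)}\mu,\qquad\omega(T_f)=0.
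$$

*Proof.* By (13) the candidate minimizes $I$, and (14) is the candidate run in the time $\sqrt{I_*}/c$. It is optimal by (3).

If $I=I_*$, then (13) gives $b=b_*$ and $(V,\Omega)=(a/a_*)(V_*,\Omega_*)$. Differentiating $b=b_*$ gives $a\Omega=a_*\Omega_*$. Since $\Omega_*>0$, it follows that $(a/a_*)^2=1$. By continuity, $a/a_*$ is identically $1$ or identically $-1$. The second case is the mirror image, which reaches $z_f$ exactly when $x_f=0$.

Every solution of (7) gives an optimal maneuver with $\omega>0$ before the final time, so all solutions give the same maneuver. That maneuver determines $k$ and $\eta$ through $\dot\omega(T_f)=-c^2\sqrt{1-k^2}/k$ and $v(0)=c\operatorname{sn}\eta$. Finally, distinct roots of (9) would give distinct values of $\phi=\psi(\eta)$. ∎

Together with (4) and the reflections, this covers every target $z_f\ne0$. Up to sign conventions, (14) is the solution of [5], whose parameters are $m=Q/2=k^2$ and $|\epsilon|=\mu c/k$.

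Since $f$ is positive before its root and negative after it, bisection always converges. For $\mu=1/2$ and $z_f=e^{i\pi/6}$, the root is $\rho\approx0.768$. This gives $2k^2\approx1.21$ and $T_f\approx0.94$, the values reported in [5, Appendix B].

The maneuver (14) begins by backing up exactly when $\phi<0$, that is, when the root exceeds $x_f$. Evaluating (9) at $\rho=x_f$ when $0<x_f<1$ shows that this happens exactly when

$$
x_f<1\quad\text{and}\quad y_f>K(x_f)-E(x_f).
$$

The criterion also holds for $x_f=0$, where the robot always backs up.

### 3.2 Optimal Costates

The costates were not needed above, but they can now be read off. In physical time, the costate equations of [5] are

$$
\dot\zeta_1=\omega\zeta_2,\qquad\dot\zeta_2=-\omega\zeta_1,\qquad\dot\zeta_3=-v\zeta_2,\qquad\zeta_3=-\mu\omega, \tag{15}
$$

together with $\zeta_1=-\mu v$. When $v$ and $\omega$ are nonzero almost everywhere, (15) determines $\zeta_3$, $\zeta_2$ and $\zeta_1$ in turn. Substitution shows that along (14)

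$$
\boxed{(\zeta_1,\zeta_2,\zeta_3)=-\mu c\,\big(\operatorname{sn}u,\ k^{-1}\operatorname{dn}u,\ \operatorname{cn}u\big).}
$$

The costates therefore lie on the two cylinders

$$
\zeta_1^2+\zeta_3^2=2\mu(1-\mu),\qquad\zeta_1^2+\zeta_2^2=(\mu c/k)^2.
$$

The costates of the Cartesian formulation are $\lambda_3=\zeta_3$ and the constant

$$
\lambda_1+i\lambda_2=e^{i\theta}(\zeta_1+i\zeta_2)=-\frac{\mu c}k(\sin\phi+i\cos\phi).
$$

The Hamiltonian $1-\mu+\frac\mu2(v^2+\omega^2)+\zeta_1v+\zeta_3\omega$ vanishes, so the costate of $T_f$ is constant. For the straight maneuver (4), $\zeta=(-\mu c,0,0)$.

## 4. Fixed Linear Velocity Robots

Now require $v\equiv v_c$, where the real constant $v_c$ is to be optimized. The reduction (3), the reflections and the straight case (4) are unchanged. Let $x_f\ge0$ and $y_f>0$, and put

$$
X(u)=K-u-2D(u),\qquad M(u)=\int_u^Ke^{2i\psi}=X(u)+2i\psi'(u).
$$

Appendix A shows that there are $k\in(0,1)$ and $\eta\in(0,K)$ with $X(\eta)<0$ and

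$$
\boxed{z_f=\gamma e^{-2i\phi}M(\eta),\qquad\gamma=\sqrt{-X(\eta)/\Lambda}.} \tag{16}
$$

Fix any such pair. The candidate $V_*=\gamma$, $\Omega_*=2\psi'$ has heading $2(\psi-\phi)$ and reaches $z_f$. Since $4\psi'^2=4k^2-2+2\cos2\psi$, it has

$$
I_*=\Lambda^2(4k^2-2-\gamma^2). \tag{17}
$$

A competitor has a constant $V\ne0$. Put $p=\gamma/V$, and in this section let

$$
w=a+ib=\frac qV=\int_u^Ke^{i(\theta(s)-\theta(u))}\,ds.
$$

Then $w(\eta)=p\,w_*(\eta)$ and

$$
a'=\Omega b-1,\qquad b'=-a\Omega,\qquad(|w|^2)'=-2a. \tag{18}
$$

The roles of $a$ and $b$ are now exchanged. We have $b_*>0$ on $[\eta,K)$, because $2\psi$ increases within $(0,\pi)$.

**Completing the square.** Taking imaginary parts in $e^{2i\psi}w_*=M$ and in $e^{2i\psi}|w_*|^2=M\overline{w_*}$ gives

$$
a_*\sin2\psi+b_*\cos2\psi=\Omega_*,\qquad|w_*|^2\sin2\psi=\Omega_*a_*-Xb_*. \tag{19}
$$

Put $P=\sin2\psi/b_*$ and $R=\Omega_*/b_*$. From (18), the first relation in (19) and $\Omega_*'=-\sin2\psi$, we obtain $P'=R^2$ and $R'=R^2a_*-P$. The function

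$$
W=P\,(|w|^2-|w_*|^2)-2R\,(a-a_*)
$$

therefore has derivative $W'=R^2(a-a_*)^2+R^2b^2-2Rb\,\Omega+\Omega_*^2$. Equivalently,

$$
\Omega^2-\Omega_*^2+W'=(\Omega-Rb)^2+R^2(a-a_*)^2.
$$

**The boundary terms.** Let $\delta=K-u\to0$. Cauchy–Schwarz gives $\theta(s)-\theta(u)=o(\sqrt\delta)$ uniformly for $s\in[u,K]$. Hence, for both maneuvers,

$$
a=\delta+o(\delta^2),\qquad|w|^2=2\int_u^Ka=\delta^2+o(\delta^3).
$$

Also $\Omega_*\sim\delta\sin2\psi(K)$ and $b_*=\int_u^K\Omega_*a_*\sim\frac13\delta^3\sin2\psi(K)$. Thus $P=O(\delta^{-3})$, $R=O(\delta^{-2})$, and $W\to0$.

At $u=\eta$, the second relation in (19) reads $P|w_*|^2=Ra_*+\Lambda\gamma^2$. Since $a_*(\eta)=x_f/\gamma$,

$$
W(\eta)=\Lambda\gamma^2(p^2-1)+\frac{R(\eta)x_f}\gamma(p-1)^2.
$$

Integrating, and adding $\Lambda(V^2-\gamma^2)=\Lambda\gamma^2(p^{-2}-1)$, gives

$$
\boxed{\frac{I-I_*}\Lambda=\Lambda\gamma^2\Big(p-\frac1p\Big)^2+\frac{R(\eta)x_f}\gamma(p-1)^2+\int_\eta^K\Big[(\Omega-Rb)^2+R^2(a-a_*)^2\Big]du.} \tag{20}
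$$

**Theorem 2.** *Let $0<\mu<1$, $x_f\ge0$ and $y_f>0$. Exactly one pair with $0<k<1$, $0<\eta<K$ and $X(\eta)<0$ satisfies (16). Put $\nu=c/\sqrt{4k^2-2-\gamma^2}$, $T_f=(K-\eta)/\nu$ and $u=\eta+\nu t$. The maneuver*

$$
\boxed{\begin{gathered}
v_c=\gamma\nu,\qquad\omega=2k\nu\operatorname{cn}u,\qquad\theta=2\arccos(\operatorname{dn}u)-2\phi,\\
x+iy=z_f-\gamma e^{-2i\phi}\big(X(u)+2ik\operatorname{cn}u\big)
\end{gathered}} \tag{21}
$$

*is globally optimal among maneuvers with constant linear velocity. If $x_f>0$, it is the only optimal one. If $x_f=0$, the only other one has controls $(-v_c,-\omega)$.*

*Proof.* The radicand is positive by (17). Every term on the right of (20) is nonnegative, so (21) is optimal by (3).

Equality in (20) requires $p=1$, or else $p=-1$ and $x_f=0$. It also requires $a=a_*$ and $\Omega=Rb$. By (18), $a=a_*$ gives $|w|=|w_*|$, and hence $b=pb_*$ by continuity. Thus $(V,\Omega)=p(V_*,\Omega_*)$.

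All admissible solutions of (16) therefore give the same maneuver. The relation $\dot\omega=-\nu^2\sin(\theta+2\phi)$ holds over an interval of headings, so it determines $\phi$. Then $\arcsin k=\phi+\theta(T_f)/2$ determines $k$, and $\psi(\eta)=\phi$ determines $\eta$. ∎

Along (21), the solution of the costate equations (15) is

$$
\zeta_1+i\zeta_2=\frac{\mu\nu}\gamma e^{-2i\psi},\qquad\zeta_3=-2\mu k\nu\operatorname{cn}u.
$$

By (5) and the definition of $\nu$, it lies on the cylinder and the extruded parabola of [5]:

$$
\boxed{\zeta_1^2+\zeta_2^2=\Big(\frac{\mu\nu}\gamma\Big)^2,\qquad\frac12\zeta_3^2=\mu v_c\zeta_1+\mu(1-\mu)+\frac{\mu^2v_c^2}2.}
$$

The second equation says that the Hamiltonian vanishes. The costate of $v_c$ satisfies $\dot\zeta_5=-\mu v_c-\zeta_1$, so up to an additive constant

$$
\zeta_5=\mu\big(\gamma(K-u)+X(u)/\gamma\big).
$$

This expression vanishes at both ends by the definition of $\gamma$, which is the remaining transversality condition of [5].

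## 5. Conclusion

With positive weights, unbounded controls and free terminal heading, both energy-time problems are solved by exhibiting a maneuver that reaches the target and completing a square. The argument works because the target stays in front of the robot in the variable-velocity problem, and to its left in the constant-velocity problem. It recovers the closed forms of [5] and shows that they are globally optimal. The optimal maneuver is unique except for targets on the $y$-axis, where there are exactly two. Prescribed terminal headings and obstacles are not covered.

## Appendix A: Solvability of the terminal equation for fixed linear velocity

Let $\alpha=\arg z_f\in(0,\pi/2]$. For $\beta\in(\pi/2,\pi)$ put $\phi=(\beta-\alpha)/2\in(0,\pi/2)$. For $\sin\phi<k<1$, choose $\eta\in(0,K)$ with $\psi(\eta)=\phi$. Write $X=X(\eta)$ and $Y=2\sqrt{k^2-\sin^2\phi}$, so that $M(\eta)=X+iY$.

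*Matching the direction.* The substitution $\xi=2\psi'(u)/Y$ gives

$$
\frac XY=\int_0^1\cot2\psi\,d\xi,\qquad\sin^2\psi=(1-\xi^2)k^2+\xi^2\sin^2\phi.
$$

This integral is continuous in $(k,\phi)$ and strictly decreasing in $k$. It tends to $\cot2\phi>\cot\beta$ as $k\to\sin\phi$. It tends to $-\infty$ as $k\to1$, because in that limit $\cos\psi=\xi\cos\phi$. Hence exactly one $k$, depending continuously on $\beta$, gives $X/Y=\cot\beta$. For this $k$ we have $X<0$, $\arg M(\eta)=\beta$, and

$$
\gamma e^{-2i\phi}M(\eta)=r(\beta)e^{i\alpha},\qquad r(\beta)=\frac{\gamma Y}{\sin\beta}.
$$

*Matching the distance.* Since $|M(\eta)|\le\Lambda$, we have $\gamma^2\le|\cos\beta|$. Also $Y\le2$, so $r\to0$ as $\beta\to\pi/2$.

Now let $\beta\to\pi$. The number $M(\eta)$ is an integral of unit vectors with arguments in $(0,2\arcsin k]$, so $\beta\le2\arcsin k$ and $k\to1$. Therefore $Y\to2\sin(\alpha/2)>0$ and $X=Y\cot\beta\to-\infty$. Meanwhile

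$$
0\le\Lambda+X=\int_\eta^K\cot\psi\,\sin2\psi\,du\le Y\cot\phi
$$

stays bounded. Thus $\gamma\to1$ and $r\to\infty$. By the intermediate value theorem, $r(\beta)=|z_f|$ for some $\beta$, and this solves (16). ∎
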